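# A Conditional Quantum Lower Bound for Finding the Optimal Variable Ordering of Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of an ordered binary decision diagram (OBDD) depends on the order in which it reads the variables. Given the truth table of a function of $n$ variables, an optimal ordering can be found in $O^*(3^n)$ time classically (Friedman and Supowit) and in $O^*(2.77286^n)$ time on a quantum computer (Tani). Tani asked whether the trivial lower bound $\Omega(2^n)$ can be raised under some conjecture. We show that no quantum algorithm achieves a base below $\sqrt5\approx2.236$, assuming the counting version of the quantum strong exponential-time hypothesis for polynomial-size CNF formulas of unbounded width, in the quantum random access memory model. For minimizing the number of subfunctions at a single level, we prove the same conditional bound and give a matching $O^*(\sqrt5^{\,n})$-time quantum algorithm. The reduction calls the minimizer in superposition and uses quantum group testing to turn optimization into exact counting. As a by-product, the classical base 3 is optimal if satisfiability of polynomial-size CNF formulas essentially requires exhaustive search.

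## 1 Introduction

### 1.1 Background

**Ordered binary decision diagrams.** An OBDD represents a Boolean function by a directed acyclic graph that tests the variables in a fixed order [25]. Two orders can give exponentially different sizes for the same function, so choosing the order is a basic problem. We consider it for functions given by their truth tables.

> **MinOBDD.** Given the truth table of $f\colon\{0,1\}^n\to\{0,1\}$, compute the minimum size of an OBDD for $f$ over all variable orderings.

An optimal ordering yields this size in $O^*(2^n)$ further time, where $O^*$ hides polynomial factors. Our lower bounds for MinOBDD therefore also apply to finding the ordering.

Friedman and Supowit [14] solved the problem in $O^*(3^n)$ time by dynamic programming. Building on the framework of Ambainis et al. [2], Tani [23] obtained a quantum algorithm with running time $O^*(2.77286^n)$. He asked how much this can be improved, and whether some conjecture implies a lower bound above the input length $2^n$.

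**Quantum fine-grained lower bounds.** Conditional quantum lower bounds usually assume that Grover search is optimal for satisfiability [1, 7]. That route falls short here. Even a reduction from satisfiability that matches the classical bound $3^n$ gives only $3^{n/2}\approx1.73^n$ for quantum algorithms, which is less than the input length. We start instead from exact counting, to which Grover search does not apply.

**Hypothesis 1 (#QSETH for polynomial-size CNFs).** *For every $\varepsilon>0$ there is a constant $c$ such that no bounded-error quantum algorithm counts the solutions of CNF formulas with $N$ variables and at most $N^c$ clauses in $O(2^{(1-\varepsilon)N})$ time.*

This hypothesis comes from the framework of Buhrman, Patro and Speelman [7] and is studied by Chen et al. [8]. We assume it in the model of [23], where a quantum random access memory (QRAM) can be read and written in superposition.

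It matters that the clause width is unbounded. Recent preprints give $2^{o(N)}$-time algorithms for #$k$-SAT for every fixed $k$ [9, 15, 19]. They first sparsify the formula, and they give no bound of the form $2^{(1-\varepsilon)N}$ for general polynomial-size CNFs. To our knowledge, Hypothesis 1 remains open.

### 1.2 Our Results

Our main result answers Tani's lower-bound question in the quantum setting.

**Theorem 2.** *Suppose that a bounded-error quantum algorithm solves MinOBDD in $O(\gamma^n)$ time for some $\gamma<\sqrt5$. Then there is a single $\varepsilon>0$ for which bounded-error quantum algorithms with QRAM can*

1. *count the solutions of CNF formulas with $N$ variables and $N^c$ clauses in $O(2^{(1-\varepsilon)N})$ time, for every $c$; and*
2. *count the $k$-cliques of $d$-uniform hypergraphs on $M$ vertices in $O(M^{(1-\varepsilon)k})$ time, for every $d$ and all sufficiently large $k$.*

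*In particular, no such algorithm for MinOBDD exists under Hypothesis 1.*

In terms of the input length $L=2^n$, the quantum complexity thus lies, under Hypothesis 1, between $L^{1.160}$ and $L^{1.472}$. Item 2 gives separate evidence of hardness, because its saving $\varepsilon$ does not shrink as $d$ grows.

We do not know whether $\sqrt5$ is the exact base for MinOBDD. We can determine the base, conditionally, when only one level is to be minimized. For a set $A$ of variables, let $\mathrm{sub}_f(A)$ be the number of distinct subfunctions obtained by assigning values to $A$. This is the width of the complete OBDD after it has read $A$. In functional decomposition it is called the column multiplicity [11].

> **BestCut.** Given the truth table of $f$ and an integer $k$, compute $\min_{|A|=k}\mathrm{sub}_f(A)$.

**Theorem 3.** *BestCut has a bounded-error quantum algorithm with QRAM that runs in $O^*(\sqrt5^{\,n})$ time. An $O(\gamma^n)$-time quantum algorithm with $\gamma<\sqrt5$ would have both consequences in Theorem 2. Hence the optimal base is exactly $\sqrt5$ under Hypothesis 1.*

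The same constructions also give a classical statement.

**Theorem 4.** *Suppose that a bounded-error classical algorithm solves MinOBDD or BestCut in $O(\gamma^n)$ time for some $\gamma<3$. Then there is an $\varepsilon>0$ such that, for every $c$, satisfiability of CNF formulas with $N$ variables and $N^c$ clauses can be decided in $O(2^{(1-\varepsilon)N})$ randomized time.*

Unless such a satisfiability algorithm exists, Tani's algorithm is therefore exponentially faster than every classical one. Theorems 2 and 4 also hold for zero-suppressed BDDs (Remark 1 in Appendix B).

### 1.3 Technical Outline

Split the variables of a formula $\Phi$ into $y\in Y$ and $u\in U$, and let $c(y)$ be the number of $u$ with $\Phi(y,u)=1$. We encode $y$ by a *set* $T(y)$ of about $k$ variables of $f$, and $u$ by an *assignment* to that set. Thus $|Y|\approx\binom nk$ and $|U|\approx2^k$. We design $f$ so that the number of subfunctions at $T(y)$ is a constant minus $c(y)$. A minimizer then returns $\max_yc(y)$.

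To count solutions we need $\sum_yc(y)$ instead. Suppose that we could subtract arbitrary thresholds $\theta(y)$ before maximizing. One call would then tell us whether a chosen subset of $Y$ contains a $y$ with $c(y)\ge\theta(y)$. Quantum group testing recovers all $|Y|$ comparisons from about $\sqrt{|Y|}$ such calls made in superposition, and binary search recovers every $c(y)$. If counting needs time $|Y||U|$, each call must cost about
$$\sqrt{|Y|}\,|U|\approx\sqrt{\tbinom nk}\,2^k .$$
At $k=4n/5$ this is $\sqrt5^{\,n}$, up to polynomial factors.

There are two obstacles. First, the thresholds must be written into a truth table that has almost no room to spare. We can do this for integer vectors of Euclidean norm up to about $|U|$. A random shift concentrates all the $c(y)$ in an interval of length about $\sqrt{|U|}$, so the vectors we need have norm about $\sqrt{|Y||U|}$. This suffices because $|Y|\le|U|$ at $k=4n/5$.

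Second, the size of an OBDD is a sum over all levels, and it is minimized over all orderings. The other levels also depend on $\Phi$, and their contribution could hide the value we want. We cancel that contribution exactly by a recursion. We then exclude unintended orderings with a penalty that doubles from each level to the next.

### 1.4 Related Work

When the input is itself an OBDD, optimizing the ordering is NP-hard [6] and hard to approximate [22]. Glinskih and Riazanov [16] give a reduction from satisfiability to OBDD minimization for *partial* truth tables. These results give no superlinear bound for total truth tables, where the problem is solvable in polynomial time.

Quantum group testing was introduced by Ambainis and Montanaro [3]. Belovs [4] found the optimal query complexity, and Montanaro and Shao [18] gave a time-efficient algorithm. Irani et al. [17] call a decision oracle in superposition to obtain search-to-decision reductions. Our simultaneous binary search follows the reduction from distance products to negative triangles by Vassilevska Williams and Williams [24].

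The cost that we minimize in an intermediate step is essentially the size of a trie, as studied by Comer and Sethi [10]. We also use Schuler's width reduction [21], the fingerprints of Blum, Chandra and Wegman [5], and a variant of the weighted-sum function of Savický and Žák [20].

### 1.5 Organization

Section 2 gives notation and the quantum subroutines. Section 3 reduces counting to an intermediate maximization problem. Section 4 embeds that problem into BestCut and then into MinOBDD. Section 5 derives the theorems, and Section 6 lists open questions. Two proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 Basic Terminology

We write $[r]=\{1,\dots,r\}$, and logarithms are binary. Let $V$ be a set of Boolean variables. An *ordering* $\pi$ lists $V$ from the variable read first to the one read last, which reverses the convention of [14, 23]. Its *prefix* $\pi_{\le j}$ is the set of its first $j$ variables. For $A\subseteq V$ and $\alpha\in\{0,1\}^A$, the *subcube* of $\alpha$ is the set of its extensions to $V$, and $f|_\alpha$ is the corresponding subfunction.

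For $P\subseteq\{0,1\}^V$, let $\mathrm{tr}_P(A)=|\{x|_A:x\in P\}|$. For a list $\mathcal P$ of such sets, with repetitions allowed, define
$$\mathrm{tr}_{\mathcal P}(A)=\sum_{P\in\mathcal P}\mathrm{tr}_P(A),\qquad \mathrm{cost}_{\mathcal P}(\pi)=\sum_{j=0}^{|V|-1}\mathrm{tr}_{\mathcal P}(\pi_{\le j}).$$

### 2.2 Ordered Binary Decision Diagrams

Let $\mathrm{size}(f,\pi)$ be the number of non-terminal nodes in the reduced OBDD for $f$ under $\pi$. We use its standard description [25]. The nodes labeled with the $(j+1)$-st variable correspond bijectively to the distinct subfunctions $f|_\alpha$, $\alpha\in\{0,1\}^{\pi_{\le j}}$, that depend on this variable.

### 2.3 Counting Problems

A *$\delta$-narrow instance* on $N$ Boolean variables is a conjunction of at most $2^{N^{1/3}}$ constraints. Each constraint involves at most $\delta N$ variables and is given by its truth table. The following routine lemma is proved in Appendix A.

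**Lemma 5.** *Let $\varepsilon,\delta\in(0,1/2]$. If the solutions of $\delta$-narrow instances can be counted in bounded-error quantum time $O(2^{(1-\varepsilon)N})$, then both consequences in Theorem 2 hold. If their satisfiability can be decided in that time by a bounded-error classical algorithm, then the consequence in Theorem 4 holds.*

### 2.4 Quantum Computation

In the QRAM model, a classical computation can be run reversibly on a superposition of inputs with polylogarithmic overhead. We use two known algorithms. The notation $\tilde O$ hides polylogarithmic factors.

**Lemma 6 (Minimum Finding [13]).** *The minimum of $M$ values can be found with bounded error using $O(\sqrt M)$ evaluations and $\tilde O(\sqrt M)$ further operations.*

**Lemma 7 (Group Testing [18, Section 5]).** *Let $a\in\{0,1\}^M$ be unknown, and suppose that the map $S\mapsto\bigvee_{i\in S}a_i$ on subsets $S\subseteq[M]$ is given as a quantum oracle. A bounded-error quantum algorithm finds $a$ with $\tilde O(\sqrt M)$ queries and $\tilde O(M^{3/2})$ further time.*

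The result in [18] has $\tilde O(\sqrt k)$ queries and $\tilde O(M\sqrt k)$ time for strings of weight at most $k$. Lemma 7 is the case $k=M$.

## 3 Counting with a Maximizer

### 3.1 Scores

Fix integers $m>\kappa\ge1$ such that
$$b:=\Big\lfloor\log\tbinom m\kappa\Big\rfloor-2\ \ge\ 1 .$$
They will be chosen in Section 5. The growing parameter is $r$, which we always assume to be large. Hidden constants and polynomials may depend on $m$. Choose $\delta_0=\delta_0(m)\in(0,1/4)$ so small that $w:=\lfloor\delta_0r\rfloor$ satisfies
$$(m!)^w\le2^r\qquad\text{and}\qquad\tbinom r{2w}2^{2w\kappa}\le2^r.\tag{1}$$
Put $h=\lceil r^{2/5}\rceil$, $Y=(\{0,1\}^b)^r$ and $U=(\{0,1\}^\kappa)^r$. The $r$ components of a word in $Y$ or $U$ are its *blocks*.

**Definition 8.** A *test* consists of a *window* $J\subseteq[r]$ with $|J|\le w$ and a function $\psi\colon(\{0,1\}^b)^J\times U\to\{0,1\}$, given as a table. A pair $(y,u)$ *passes* it if $\psi(y_J,u)=1$. A *conjunction* $\Psi$ is a list of at most $2^{h-1}$ tests, and
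$$\mathrm{cnt}_\Psi(y)=|\{u\in U:(y,u)\text{ passes every test of }\Psi\}|.$$
A *score* is a sum $F=\sum_\Psi\mathrm{cnt}_\Psi$ over a non-empty list of at most $4^r$ conjunctions. The problem **MaxScore** is to compute $\max_{y\in Y}F(y)$.

Since $2^{bw}\le(m!)^w\le 2^r$, a score is described by $2^{(\kappa+3)r+o(r)}$ bits.

Put $\delta=\delta_0/(b+\kappa)$. A $\delta$-narrow instance becomes a conjunction on $Y\times U$ if we set $r=\lceil N/(b+\kappa)\rceil$ and add fewer than $b+\kappa$ dummy variables. This multiplies the number of solutions by a known factor.

For $\Psi=(\psi_1,\dots,\psi_s)$, let $\Psi^{(j)}=(\psi_1,\dots,\psi_{j-1},\neg\psi_j,1,\dots,1)$, also of length $s$. Classifying each $u$ by the first test that fails gives
$$\mathrm{cnt}_\Psi+\sum_{j=1}^s\mathrm{cnt}_{\Psi^{(j)}}=|U|.\tag{2}$$

### 3.2 Quantum Counting Lemma

We first show how to represent thresholds. A *product function* on $\{0,1\}^a$ has the form $\prod_{i=1}^a\varphi_i(y_i)$, where each $\varphi_i$ takes values in $\{0,1,-1\}$.

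**Lemma 9 (Decomposition).** *Every $g\colon\{0,1\}^a\to\mathbb Z$ is a sum of at most $\|g\|_2+(a+2)2^a$ product functions, where $\|g\|_2^2=\sum_yg(y)^2$. The sum can be found in time nearly linear in this bound.*

*Proof.* We perform a Walsh–Hadamard transform with rounding. After stage $j$ we have an integer vector $v_j$ with $2^a$ entries such that
$$g(y)=\sum_{s\in\{0,1\}^j}(-1)^{s\cdot y_{\le j}}\,v_j(s,y_{>j})+\big(\text{a sum of at most }j2^{a-1}\text{ product functions}\big).$$
Start with $v_0=g$. For each $s\in\{0,1\}^j$ and $y'\in\{0,1\}^{a-j-1}$, write $p=v_j(s,0y')$ and $q=v_j(s,1y')$. Set
$$v_{j+1}(s0,y')=\lfloor(p+q)/2\rfloor,\qquad v_{j+1}(s1,y')=\lceil(p-q)/2\rceil .$$
These two entries have sum $p$. Their difference is $q$ if $p+q$ is even and $q-1$ otherwise. In the second case we restore the identity by adding the product function $(-1)^{s\cdot y_{\le j}}\,y_{j+1}\,\mathbf 1[y_{>j+1}=y']$.

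Each new entry is within $1/2$ of $(p\pm q)/2$, so $\|v_{j+1}\|_2\le\|v_j\|_2/\sqrt2+2^{a/2}/2$. Hence $\|v_a\|_2\le2^{-a/2}\|g\|_2+2\cdot2^{a/2}$. The Cauchy–Schwarz inequality gives $\|v_a\|_1\le\|g\|_2+2\cdot2^a$. Finally, $\sum_s(-1)^{s\cdot y}v_a(s)$ is a sum of $\|v_a\|_1$ product functions. ∎

**Lemma 10 (Quantum Counting Lemma).** *Suppose that $b\le\kappa$ and that MaxScore has a bounded-error quantum algorithm with time bound $t(r)\ge2^{(m+5)r}$. Then the solutions of $\delta$-narrow instances can be counted with bounded error in quantum time $O^*(2^{br/2}\,t(r))$.*

*Proof.* Regard the instance as a function $\Phi$ on $Y\times U$.

*Concentration.* Choose independent uniform shifts $\xi_u\in Y$ for $u\in U$, and put
$$c(y)=\sum_{u\in U}\Phi(y\oplus\xi_u,u).$$
Tests may depend arbitrarily on $u$, so $c=\mathrm{cnt}_\Psi$ for the conjunction $\Psi$ of the shifted constraints. The number of solutions is $\sum_yc(y)$.

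Each $c(y)$ is a sum of $|U|$ independent bits, and its mean does not depend on $y$. By Hoeffding's inequality, it deviates from the mean by more than $r\sqrt{|U|}$ with probability at most $2e^{-2r^2}$. Compute $c(0)$ directly and put $R=\lceil2r\sqrt{|U|}\rceil$. By a union bound, with probability $1-o(1)$ every $c(y)$ lies in $I=[c(0)-R,\,c(0)+R]$. We assume this from now on.

*Binary search.* We determine all $c(y)$ by simultaneous binary search in $O(r)$ rounds. In each round we have integers $\theta(y)\in I$ and must learn the bits $a_y=\mathbf 1[c(y)\ge\theta(y)]$. We use Lemma 7 with $M=|Y|$. Given $S\subseteq Y$, define
$$g(y)=\begin{cases}c(0)-\theta(y)&y\in S,\\-R-1&y\notin S.\end{cases}$$
Then $\bigvee_{y\in S}a_y=1$ if and only if $\max_y(c(y)+g(y))\ge c(0)$.

*Writing $c+g$ as a score.* Since $|Y|\le|U|$, we have $\|g\|_2\le(R+1)\sqrt{|Y|}=O(r|U|)$. By Lemma 9, $g$ is a sum of $O(r|U|)$ product functions. After padding with zero functions, arrange them in $O(r)$ groups, each indexed by $U$. Collect the factors by blocks, so that the members of one group are $\prod_{i=1}^r\varphi^u_i(y_i)$ with $\varphi^u_i\colon\{0,1\}^b\to\{0,\pm1\}$. The sum of this group is
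$$\sum_{s\in\{\pm1\}^r}\Big(\prod_is_i\Big)\,\big|\{u:\varphi_i^u(y_i)=s_i\text{ for all }i\in[r]\}\big| .$$
Each cardinality is $\mathrm{cnt}_{\Psi'}(y)$ for a conjunction $\Psi'$ of $r$ tests with windows of size one. By (2), a negative term can be replaced with $r$ positive terms and the constant $-|U|$. Thus $c+g$ differs by a known constant from a score with $O(r^22^r)\le4^r$ conjunctions. This score is computed from $S$ within time $t(r)$.

*Implementation.* Reduce the error of the MaxScore algorithm to $2^{-r^2}$ by repetition. To answer a query, compute the score reversibly, run the algorithm coherently, copy the result of the comparison, and uncompute. This implements the oracle of Lemma 7 with error $O(2^{-r^2/2})$ in norm, which is negligible over $2^{O(r)}$ queries. Repeat each round $O(r)$ times and take the majority outcome. The total time is $O^*(\sqrt{|Y|}\,t(r)+|Y|^{3/2})$, and $|Y|\le t(r)$. ∎

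## 4 Embedding Scores into Truth Tables

### 4.1 Gadgets

For a linear map $G\colon\mathbb F_2^\kappa\to\mathbb F_2^m$, call a $\kappa$-subset $S\subseteq[m]$ an *information set* if $v\mapsto G(v)|_S$ is bijective. A random square matrix over $\mathbb F_2$ is invertible with probability greater than $1/4$, so some $G$ has at least $2^b$ information sets. Fix such a $G$ and distinct information sets $S(\eta)$, $\eta\in\{0,1\}^b$. We call these sets *patterns*.

Let $X=X_1\sqcup\dots\sqcup X_r$ be a set of variables in which each *block* $X_i$ is a copy of $[m]$. Write $X_J=\bigcup_{i\in J}X_i$. For $y\in Y$, let $T(y)\subseteq X$ consist of the pattern $S(y_i)$ in each block $X_i$. For $u\in U$, let $G(u)=(G(u_1),\dots,G(u_r))\in\{0,1\}^X$.

By (1), greedy coloring partitions $U$ into classes $U_1,\dots,U_{2^r}$, some possibly empty, such that distinct words in one class differ in more than $2w$ blocks.

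Call a family $D=(D(u))_{u\in U}$ of subsets of $\{0,1\}^X$ *local* if each vector in each $D(u)$ is non-zero in at most $w$ blocks. For such a family and $q\in[2^r]$, define
$$Q_q(D)=\{G(u)\oplus e:u\in U_q,\ e\in D(u)\}.$$
For a test $\psi$ with window $J$, let $D_\psi(u)$ consist of two kinds of vectors:

- every vector supported in $X_J$ that has more than $m-\kappa$ ones in some block;
- for each $\eta$ with $\psi(\eta,u)=0$, the indicator vector $e_\eta$ of $\bigcup_{i\in J}(X_i\setminus S(\eta_i))$.

For a conjunction $\Psi$, let $D_\Psi(u)=\bigcup_{\psi\in\Psi}D_\psi(u)$. These families are local.

**Lemma 11 (Test Gadget).** *Let $y\in Y$.*

1. *If $D$ is local and $T(y)\subseteq A\subseteq X$, then $\sum_q\mathrm{tr}_{Q_q(D)}(A)=\sum_u\mathrm{tr}_{D(u)}(A)$.*
2. *For every conjunction $\Psi$, we have $\sum_q\mathrm{tr}_{Q_q(D_\Psi)}(T(y))=C-\mathrm{cnt}_\Psi(y)$, where $C$ does not depend on $y$.*

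*Proof.* Patterns are information sets. So for distinct $u,u'$ in one class, the restrictions of $G(u)$ and $G(u')$ to $T(y)$ differ in more than $2w$ blocks. Two vectors from a local family together affect at most $2w$ blocks. Points that come from different words of a class therefore have different restrictions to $A$. This proves item 1.

For item 2, restrict $D_\psi(u)$ to $T(y)$. A vector of the first kind remains non-zero, since only $m-\kappa$ positions of each block are discarded. Conversely, every non-zero vector on $T(y)$ supported in $X_J$ arises in this way: extend it by ones on $X_J\setminus T(y)$. The vector $e_\eta$ restricts to zero if $\eta=y_J$, and otherwise to one of these non-zero vectors.

Thus the non-zero restrictions of $D_\Psi(u)$ are exactly the non-zero vectors on $T(y)$ supported in one of the windows. Their number does not depend on $y$, because $T(y)$ has $\kappa$ positions in every block. The zero restriction occurs if and only if $(y,u)$ fails some test. Summing over $u$ and applying item 1 proves the claim. ∎

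**Lemma 12 (Penalty Gadget).** *Let $|V|=O(r)$. Consider $O(r)$ conditions on a set $A\subseteq V$, each depending on the membership of at most $2m+2$ elements. Let $\mathrm{pen}(A)$ be the number of violated conditions. One can construct a list $\mathcal R$ of $\mathrm{poly}(r)$ subsets of $\{0,1\}^V$ such that, for some function $\beta$ and all $A\subseteq V$,*
$$\mathrm{tr}_{\mathcal R}(A)=\beta(|A|)+2^{|A|-1}\mathrm{pen}(A).$$

*Proof.* Multilinear expansion gives $\mathrm{pen}(A)=\sum_{|S|\le2m+2}c_S\mathbf 1[S\subseteq A]$. The coefficients are integers whose absolute values are at most some integer $C=O(r)$. For $S\ne\emptyset$, the set $E_S=\{x:\bigoplus_{i\in S}x_i=0\}$ has
$$\mathrm{tr}_{E_S}(A)=2^{|A|}-2^{|A|-1}\mathbf 1[S\subseteq A].$$
Take $C-c_S$ copies of $E_S$ for every $S$ with $1\le|S|\le2m+2$. The number of such $S$ contained in $A$ depends only on $|A|$, so the sum has the required form. ∎

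The last gadget merges a list $\mathcal P=(P_1,\dots,P_K)$ on $V$ into one set. Take a set $W$ of at least $\lceil\log K\rceil+1$ new variables, and distinct strings $\omega_1,\dots,\omega_K\in\{0,1\}^W$ of even weight. The *hole set* of $\mathcal P$ is
$$H=\bigcup_{j=1}^K\{\omega_j\}\times(\{0,1\}^V\setminus P_j).$$
For $A\subseteq W\sqcup V$, let $\mathrm{hole}(A)$ be the number of $\alpha\in\{0,1\}^A$ whose subcube lies in $H$. A subcube with a free variable in $W$ contains a point whose $W$-part has odd weight. Therefore
$$\mathrm{hole}(A)=\begin{cases}K2^{|A'|}-\mathrm{tr}_{\mathcal P}(A')&\text{if }A=W\sqcup A',\\0&\text{if }W\not\subseteq A.\end{cases}\tag{3}$$

### 4.2 Simple Case: One Cut

**Lemma 13.** *MaxScore reduces, in randomized time $O(2^{(m+5)r})$ and with error $o(1)$, to one instance of BestCut with $n\le(m+5)r$.*

*Proof.* Let $\mathcal Q$ be the list of all $Q_q(D_\Psi)$, where $\Psi$ runs over the conjunctions of the score $F$. It has $K'\le8^r$ members. By Lemma 11, $\mathrm{tr}_{\mathcal Q}(T(y))$ is a constant minus $F(y)$.

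Apply Lemma 12 with $V=X$ to the conditions "$A\cap X_i$ is a pattern". Let $\mathcal P$ consist of $\mathcal Q$ and $3K'$ copies of $\mathcal R$. For $|A|=\kappa r$ we have $0\le\mathrm{tr}_{\mathcal Q}(A)\le K'2^{\kappa r}$, while each violated condition adds $\frac32K'2^{\kappa r}$. So among sets of this size, $\mathrm{tr}_{\mathcal P}$ is minimized at a set $T(y)$ with $F(y)$ maximum.

Form the hole set $H$ of $\mathcal P$ with $|W|=\lceil\log|\mathcal P|\rceil+1\le3r+o(r)$. Let $g$ be a uniformly random Boolean function on $\{0,1\}^{W\sqcup X}$, let $z$ be one more variable, and put
$$f(x,z)=g(x)\oplus\big(z\cdot\mathbf 1[x\notin H]\big),\qquad k=|W|+\kappa r+1 .$$
A set $A$ of size $k$ leaves at least $r-1$ variables of $W\sqcup X$ free. Two assignments to $A$ that differ in $W\sqcup X$ read disjoint parts of the table of $g$. They give the same subfunction with probability at most $2^{-2^{r-1}}$. There are at most $8^n$ choices of $A$ and two assignments, so with probability $1-o(1)$ no such coincidence occurs.

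Two assignments that differ only in $z$ give the same subfunction exactly when their common subcube in $x$ lies in $H$. Hence $\mathrm{sub}_f(A)=2^k$ if $z\notin A$, and $\mathrm{sub}_f(A)=2^k-\mathrm{hole}(A\setminus\{z\})$ otherwise. By (3),
$$\max_yF(y)=F(0)+\mathrm{sub}_f\big(W\sqcup T(0)\sqcup\{z\}\big)-\min_{|A|=k}\mathrm{sub}_f(A).$$
The truth table and the first two terms are computed in time $2^{(m+3)r+o(r)}$. ∎

### 4.3 General Case: All Levels

We now use $V=X\sqcup\{t_1,\dots,t_h\}$, and call the $t_i$ *switches*. An ordering of $V$ is *regular* if, for some $y\in Y$, it reads

1. the set $T(y)$, in any order;
2. the switches $t_1,\dots,t_h$, in this order;
3. the rest of $X_1$, then the rest of $X_2$, and so on, in any order within each block.

A regular ordering determines $y$, so a function of $y$ is also a function on regular orderings. For two functions on regular orderings, write $\phi\simeq\phi'$ if their difference is constant. Call $\phi$ *$K$-realizable* if $\phi\simeq\mathrm{cost}_{\mathcal Q}$ for a list $\mathcal Q$ of at most $K$ subsets of $\{0,1\}^V$. Sums are realized by concatenating lists.

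**Lemma 14 (Cancellation).** *For every score $F$, the function $-F$ is $2^{4r+o(r)}$-realizable. The list can be constructed in time $2^{(m+4)r+o(r)}$.*

*Proof.* Consider a conjunction $\Psi=(\psi_v)_{v\in\{0,1\}^d}$ with $0\le d\le h-1$. For a string $v$ of length at most $d$, let $\Psi_v$ consist of the tests whose indices begin with $v$. For $q\in[2^r]$, define
$$P_{\Psi,q}=\big\{(x,\,0^{h-d}v):v\in\{0,1\}^d,\ x\in Q_q(D_{\psi_v})\big\}\ \cup\ \big\{(x,t):t\text{ does not begin with }0^{h-d}\big\}.\tag{4}$$
Let $C_\Psi$ be the cost function of the list $(P_{\Psi,q})_q$. It is $2^r$-realizable by definition.

*A recurrence for $C_\Psi$.* Fix a regular ordering $\pi$. At each prefix, classify the restrictions of (4) by the string $\tau$ assigned to the switches read so far. There are three cases.

- If $\tau$ does not begin with $0^{h-d}$, including the case that it is shorter, every assignment to the variables of $X$ in the prefix occurs. The contribution depends only on the length of the prefix.
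- If $\tau=0^{h-d}v$ with $|v|<d$, the prefix meets $X$ in $T(y)$. The restrictions that occur are those of $Q_q(D_{\Psi_v})$. By Lemma 11, the contribution summed over $q$ is a constant minus $\mathrm{cnt}_{\Psi_v}(y)$.
- If $\tau=0^{h-d}v$ with $|v|=d$, all switches have been read. The restrictions that occur are those of $Q_q(D_{\psi_v})$.

For a local family $D$, put
$$L_D(\pi)=\sum_{u\in U}\ \sum_{j=\kappa r+h}^{|V|-1}\mathrm{tr}_{D(u)}(\pi_{\le j}\cap X).$$
By item 1 of Lemma 11, the third case contributes $L_{D_{\psi_v}}(\pi)$ in total for each $v$. Hence $C_\Psi\simeq-\sum_{|v|<d}\mathrm{cnt}_{\Psi_v}+\sum_{|v|=d}L_{D_{\psi_v}}$. For $d\ge1$ this gives
$$C_\Psi\simeq-\mathrm{cnt}_\Psi+C_{\Psi_0}+C_{\Psi_1}.\tag{5}$$
For $d=0$, the same computation with any local family $D$ in place of $D_\psi$ shows that $L_D$ is $2^r$-realizable.

We prove by induction on $d$ that $-C_\Psi$ is $K_d$-realizable, where $K_0=4^r$ and $K_d=2^{d+2}K_{d-1}$.

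*Base case.* Here $\Psi$ is a single test $\psi$ with window $J$, and $C_\Psi\simeq L_{D_\psi}$. Let $\Gamma$ be the group of permutations of $X$ that preserve each block and fix every variable outside $X_J$. By (1), $|\Gamma|\le2^r$. For $g\in\Gamma$, permuting coordinates gives a local family $gD_\psi$ supported in $X_J$.

The value $L_{gD_\psi}(\pi)$ depends on $\pi$ only through the sequence of sets $\pi_{\le j}\cap X_J$ with $j\ge\kappa r+h$. For each such $j$, all regular orderings have read the same number of variables from any given block. So the sequences of any two regular orderings are mapped to each other by an element of $\Gamma$. It follows that $\sum_{g\in\Gamma}L_{gD_\psi}$ is constant. Thus $-C_\Psi\simeq\sum_{g\ne\mathrm{id}}L_{gD_\psi}$, which is $4^r$-realizable.

*Induction step.* Let $d\ge1$. By (5),
$$-\mathrm{cnt}_\Psi\simeq C_\Psi-C_{\Psi_0}-C_{\Psi_1}.$$
So $-\mathrm{cnt}_\Psi$ is $3K_{d-1}$-realizable for *every* conjunction of length $2^d$. By (5) and (2),
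$$-C_\Psi\simeq\mathrm{cnt}_\Psi-C_{\Psi_0}-C_{\Psi_1}\simeq-\sum_{j=1}^{2^d}\mathrm{cnt}_{\Psi^{(j)}}-C_{\Psi_0}-C_{\Psi_1}.$$
This is realized by at most $(3\cdot2^d+2)K_{d-1}\le K_d$ sets, which completes the induction.

*Size of the list.* Pad each conjunction of $F$ with constant tests to length $2^{h-1}$. The induction step realizes $-F$ with at most $4^r\cdot3K_{h-2}=2^{4r+O(h^2)}=2^{4r+o(r)}$ sets. Each set is explicit and can be tabulated in time $2^{mr+o(r)}$. ∎

Next we make every optimal ordering regular.

**Lemma 15 (Forcing).** *Given a non-empty list $\mathcal Q$ of $K'$ subsets of $\{0,1\}^V$, one can construct a list $\mathcal P$ of $K'\mathrm{poly}(r)$ sets such that $\mathrm{cost}_{\mathcal P}\simeq\mathrm{cost}_{\mathcal Q}$ and every ordering that minimizes $\mathrm{cost}_{\mathcal P}$ is regular.*

*Proof.* Call $A\subseteq V$ *admissible* if the following conditions hold for all applicable $i$:

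- (a) if $t_{i+1}\in A$, then $t_i\in A$;
- (b) if $t_1\in A$, then $A\cap X_i$ contains a pattern;
- (c) if $t_1\in A$ and $|A\cap X_i|>\kappa$, then $t_h\in A$ and, when $i>1$, $X_{i-1}\subseteq A$.

All prefixes of a regular ordering are admissible. Conversely, suppose that all prefixes of an ordering are admissible. When $t_1$ is read, $t_h$ is still unread by (a), so (b) and (c) show that exactly a pattern has been read in each block. Then (a) and (c) force the remaining switches to follow, and the blocks to be completed in order. So the ordering is regular.

From every non-empty admissible set $A$ we can delete one element and keep it admissible. If $t_1\notin A$, delete any element. If $t_1\in A$ and some block has more than $\kappa$ elements in $A$, take the last such block and delete an element outside a pattern that it contains. Otherwise delete the last switch in $A$. Thus every admissible set can be ordered so that all its prefixes are admissible.

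Apply Lemma 12 to (a)–(c), and let $\mathcal P$ consist of $\mathcal Q$ and $4K'$ copies of $\mathcal R$. For every ordering $\pi$,
$$\mathrm{cost}_{\mathcal P}(\pi)=\text{constant}+\mathrm{cost}_{\mathcal Q}(\pi)+K'\sum_{j<|V|}2^{j+1}\mathrm{pen}(\pi_{\le j}).$$
The last sum vanishes on regular orderings.

Suppose that $\pi$ is not regular, and let $\pi_{\le j}$ be its longest inadmissible prefix. Since $V$ is admissible, $j<|V|$. Reorder the admissible set $\pi_{\le j+1}$ so that all its prefixes are admissible. The penalty term decreases by at least $K'2^{j+1}$. The term $\mathrm{cost}_{\mathcal Q}$ increases by at most $K'\sum_{i\le j}2^i<K'2^{j+1}$. Hence $\pi$ is not optimal. ∎

It remains to convert the cost of a list into the size of an OBDD. The next lemma is independent of scores, and is proved in Appendix B.

**Lemma 16.** *Let $\mathcal P$ be a list of $K\ge1$ subsets of $\{0,1\}^V$, and let $n_0=|V|+\lceil\log K\rceil$ be sufficiently large. In deterministic time $2^{n_0+o(n_0)}$ one can compute an integer $C$ and the truth table of a function $f$ of $n_0+O(\sqrt{n_0})$ variables such that*
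$$\min_\pi\mathrm{size}(f,\pi)=C+\min_{\pi'}\mathrm{cost}_{\mathcal P}(\pi').$$

**Lemma 17.** *MaxScore reduces, in deterministic time $O(2^{(m+5)r})$, to one instance of MinOBDD with $n\le(m+5)r$.*

*Proof.* Lemmas 14 and 15 give a list $\mathcal P$ of at most $2^{4r+o(r)}$ sets. Its cost satisfies $\mathrm{cost}_{\mathcal P}\simeq-F$ and is minimized by a regular ordering. If $\pi_0$ is a regular ordering for $y=0$, then
$$\max_yF(y)=F(0)+\mathrm{cost}_{\mathcal P}(\pi_0)-\min_\pi\mathrm{cost}_{\mathcal P}(\pi).$$
Compute the first two terms directly. For the third, apply Lemma 16 with $n_0\le(m+4)r+o(r)$. ∎

## 5 The Final Bounds

### 5.1 Lower Bounds

*Proof of Theorem 2 and of the lower bound in Theorem 3.* We may assume that $2\le\gamma<\sqrt5$. Let $m$ be a multiple of 5 and put $\kappa=4m/5$. The number $\binom m\kappa4^\kappa$ is the largest term in the binomial expansion of $(1+4)^m$. Therefore
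$$m\log5-O(\log m)\le b+2\kappa\le m\log5,$$
with an absolute implied constant. The upper bound gives $b\le(\log5-8/5)m<\kappa$. By the lower bound, we can fix $m$ so large that
$$(m+5)\log\gamma<b/2+\kappa.\tag{6}$$

By Lemma 17 or Lemma 13, the assumed algorithm solves MaxScore in time $t(r)=O(\gamma^{(m+5)r})$. By Lemma 10, the solutions of $\delta$-narrow instances can then be counted in time
$$O^*\big(2^{(b/2+(m+5)\log\gamma)\,r}\big).$$
By (6), the coefficient of $r$ is strictly less than $b+\kappa$. Since $r=\lceil N/(b+\kappa)\rceil$, this time is $O(2^{(1-\varepsilon)N})$ for some $\varepsilon>0$. Lemma 5 completes the proof. ∎

*Proof of Theorem 4.* Assume that $2\le\gamma<3$. Let $m$ be a multiple of 3 and put $\kappa=2m/3$. The expansion of $(1+2)^m$ gives $b+\kappa\ge m\log3-O(\log m)$, so we can fix $m$ with $(m+5)\log\gamma<b+\kappa$. A $\delta$-narrow instance, viewed as a conjunction $\Psi$, is satisfiable if and only if $\max_y\mathrm{cnt}_\Psi(y)>0$. By Lemma 17 or Lemma 13, this is decided in time $O(\gamma^{(m+5)r})=O(2^{(1-\varepsilon)N})$. Apply Lemma 5. ∎

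### 5.2 A Matching Algorithm for One Cut

*Proof of the upper bound in Theorem 3.* We show that, after $O^*(2^n)$ preprocessing, each value $\mathrm{sub}_f(A)$ can be computed in $O^*(2^{|A|})$ time.

Let $\mathbb F$ be a prime field with $2^{5n}\le|\mathbb F|\le2^{5n+1}$. Let $\tilde f$ be the multilinear extension of $f$ over $\mathbb F$, and choose $\rho\in\mathbb F^n$ uniformly. The *fingerprint* of $f|_\alpha$, for $\alpha\in\{0,1\}^A$, is the value of $\tilde f$ at the point that equals $\alpha$ on $A$ and $\rho$ elsewhere. Distinct subfunctions for the same $A$ have distinct multilinear extensions, so their fingerprints agree with probability at most $n/|\mathbb F|$. By a union bound over at most $8^n$ pairs, with probability $1-o(1)$ this never happens.

In the preprocessing, compute the coefficients of
$$\tilde f(x)=\sum_{S\subseteq[n]}c_S\prod_{i\in S}(x_i-\rho_i)$$
and store them in QRAM. This takes $O(n2^n)$ field operations. For one variable at a time, replace each pair of table entries $(g_0,g_1)$ by $(g_0+\rho_i(g_1-g_0),\ g_1-g_0)$.

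The fingerprint of $f|_\alpha$ equals $\sum_{S\subseteq A}c_S\prod_{i\in S}(\alpha_i-\rho_i)$, which involves only $2^{|A|}$ coefficients. Inverting the transformation on the variables of $A$ gives all fingerprints for $A$ in $O^*(2^{|A|})$ time. Sorting them gives $\mathrm{sub}_f(A)$. By Lemma 6, the total time is $O^*\big(2^n+\sqrt{\binom nk}\,2^k\big)$, and $\binom nk4^k\le5^n$. ∎

## 6 Conclusion

Under Hypothesis 1, the base $2.77286$ for quantum OBDD minimization cannot be reduced below $\sqrt5$. Under the same hypothesis, $\sqrt5$ is exactly the optimal base for minimizing one level.

Several questions remain. The first is the exact quantum base for MinOBDD. Our reduction places all the difficulty at one level, and Theorem 3 shows that a single level can be optimized in $O^*(\sqrt5^{\,n})$ time. This suggests that a larger lower bound would have to use the interaction between levels.

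Second, our gadgets need each constraint to involve only a small fraction of the variables. It would be desirable to start from counting for general formulas or circuits.

Third, the functions of Lemma 16 have minimum OBDDs of size $2^{n-O(\sqrt n)}$, and the reduction needs the exact minimum. Our bounds therefore do not cover approximation, or functions with small diagrams.

## Appendix A: Proof of Lemma 5

For CNF formulas we use Schuler's branching [21], which preserves counts, as noted in [8]. Assume that no clause repeats a variable, and put $s=\lceil\sqrt N\rceil$. While some clause has more than $s$ literals, choose $s$ of them and branch in two ways:

- replace the clause by the disjunction of the chosen literals;
- set all chosen literals to false, simplify, and record the assigned values as unit clauses.

The two branches partition the solutions. A path takes the first branch at most $N^c$ times and the second at most $\sqrt N$ times. So there are at most $(N^c+\sqrt N+1)^{\sqrt N}=2^{o(N)}$ leaves. For large $N$, every leaf is $\delta$-narrow. Solving each leaf with amplified success probability takes $O(2^{(1-\varepsilon/2)N})$ time in total. This works for both counting and deciding satisfiability.

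For cliques, encode a $k$-tuple of vertices by $N=k\lceil\log M\rceil$ bits. For every $d$ positions, add the constraint that their entries are distinct vertices forming an edge. The instance has $k!$ solutions for each clique. It is $\delta$-narrow when $k\ge d/\delta$ and $M$ is large. Since $2^N\le(2M)^k$, the time bound follows. ∎

## Appendix B: Proof of Lemma 16

We attach to each point outside the hole set a function of a few extra variables $Z$. There will be few distinct attached functions, which makes it cheap to read $Z$ last. However, the functions attached to two adjacent points will together identify those points, which makes all other orderings expensive.

**Construction.** Put $\ell=\lceil9\sqrt{n_0}\rceil$. Form the hole set $H$ of $\mathcal P$ with $|W|=\lceil\log K\rceil+2\ell$. Write $\nu=|W|+|V|=n_0+2\ell$, so that
$$|H|\le2^{\nu-2\ell}.$$
We write $x$ for an assignment to $W\sqcup V$, and split these $\nu$ variables into two nearly equal halves. A point $x\notin H$ is a *boundary point* if it has a Hamming neighbor in $H$. Give each $x\notin H$ a label of $\nu+2$ bits:
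$$\lambda(x)=\begin{cases}(1,1,\,x)&\text{if }x\text{ is a boundary point},\\(0,0,\,x\text{ with its second half set to }0)&\text{otherwise, if }x\text{ has even weight},\\(0,1,\,x\text{ with its first half set to }0)&\text{otherwise, if }x\text{ has odd weight}.\end{cases}$$

Add a set $Z$ of $\ell$ variables and put $n=\nu+\ell$. Choose a prime $p$ with $2(n+2)<p\le4(n+2)$. Number all variables as $v_1,\dots,v_n$, and define the *pointer* $\sigma(x,z)=\sum_jj\,v_j\bmod p$. For $x\notin H$, let
$$\Omega(x,z)=(1,\ \lambda(x),\ z,\ 0,\dots,0)$$
be a word with positions $0,\dots,p-1$. Its entries after position $n+2$ are zero. Define
$$f(x,z)=\begin{cases}1&x\in H,\\\Omega(x,z)_{\sigma(x,z)}&x\notin H.\end{cases}$$

**Two properties of the pointer.** Let $B$ be any set of $\ell$ variables, and let $\alpha,\alpha'$ be assignments to the other $\nu$ variables.

*(P1) The assignment $\alpha$ can be extended so that the pointer has any prescribed value. If $B\ne Z$, the parity of $x$ can be prescribed at the same time.*

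We use the theorem of Dias da Silva and Hamidoune [12]: the sums of $j$ distinct elements of an $a$-element subset of $\mathbb Z_p$ take at least $\min\{p,\,j(a-j)+1\}$ values. Put $j=\lceil\sqrt p\rceil$. For large $n_0$ we have $\ell\ge4j+1$. Set aside one variable of $B$, chosen outside $Z$ if possible. Among the others there are $2j$ variables that lie all inside $Z$ or all outside $Z$. Set exactly $j$ of these to one, and all the others to zero. This can produce every residue, and its effect on the parity of $x$ is always the same. When $B\neq Z$, we first use the variable set aside to choose the parity, and then choose the residue.

*(P2) Suppose that $x\notin H$ throughout the subcubes of $\alpha$ and $\alpha'$, and that $f|_\alpha=f|_{\alpha'}$. Then $\sigma(\alpha,\beta)=\sigma(\alpha',\beta)$ for every $\beta\in\{0,1\}^B$.*

The difference $\Delta=\sigma(\alpha',\beta)-\sigma(\alpha,\beta)\bmod p$ does not depend on $\beta$. Suppose that $\Delta\ne0$. Since $p>2(n+2)$, after exchanging $\alpha$ and $\alpha'$ if necessary we have $n+2<\Delta<p$. By (P1), choose $\beta$ with $\sigma(\alpha,\beta)=0$. Then $f(\alpha,\beta)=1$ and $f(\alpha',\beta)=0$, a contradiction.

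**Orderings that read $Z$ last.** Write $g_x=f(x,\cdot)$. For $x\notin H$, the function $g_x$ is non-constant, because the pointer can reach positions $0$ and $p-1$. By (P1) and (P2) with $B=Z$, the function $g_x$ determines $\lambda(x)$. Conversely, $g_x$ is determined by $\lambda(x)$ and $\sigma(x,0)$. The number of nodes labeled with variables of $Z$ is therefore at most
$$2^\ell\,p\,\big(2\cdot2^{\lceil\nu/2\rceil}+\nu|H|\big)=o(2^\nu).$$
This number depends only on the order within $Z$. Let $C_Z$ be its minimum.

Now take a prefix $A\subsetneq W\sqcup V$, followed by the variable $v$. An assignment to $A$ whose subcube lies in $H$ gives a constant subfunction. We claim that the other assignments give pairwise distinct subfunctions, all depending on $v$.

Let $\alpha$ be such an assignment. Choose $x\notin H$ in its subcube, and let $\bar x$ be $x$ with $v$ flipped. If $\bar x\in H$, then $g_{\bar x}$ is constant. Otherwise $\lambda(\bar x)\ne\lambda(x)$, since adjacent points have different labels. In both cases $g_x\ne g_{\bar x}$, so $f|_\alpha$ depends on $v$.

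Suppose that $f|_{\alpha'}=f|_\alpha$, and let $x',\bar x'$ be the corresponding points of the subcube of $\alpha'$. Then $x'\notin H$ and $\lambda(x')=\lambda(x)$. If $x$ is a boundary point, this gives $x'=x$. Otherwise $\bar x\notin H$, and we also get $\lambda(\bar x')=\lambda(\bar x)$. The two labels together display every coordinate in $A$. In either case $\alpha'=\alpha$, which proves the claim.

Hence exactly $2^{|A|}-\mathrm{hole}(A)$ nodes are labeled with $v$. With the best order within $Z$,
$$\mathrm{size}(f,\pi)=2^\nu-1+C_Z-\sum_{j<\nu}\mathrm{hole}(\pi_{\le j}).\tag{7}$$
Let $\pi'$ be the ordering induced on $V$. By (3), the terms of the sum vanish until all of $W$ has been read. Each later term is the non-negative number $K2^{|A'|}-\mathrm{tr}_{\mathcal P}(A')$, for a different proper prefix $A'$ of $\pi'$. For fixed $\pi'$, the sum is therefore largest when $W$ is read first. It then equals $K(2^{|V|}-1)-\mathrm{cost}_{\mathcal P}(\pi')$. So the minimum size over orderings that read $Z$ last is $C+\min_{\pi'}\mathrm{cost}_{\mathcal P}(\pi')$, where
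$$C=2^\nu-1+C_Z-K(2^{|V|}-1).$$
By (7), this minimum is at most $(1+o(1))2^\nu$.

**All other orderings.** Suppose that the set $B$ of the last $\ell$ variables is not $Z$, and let $A$ be the set of the first $\nu$ variables. Call $\alpha\in\{0,1\}^A$ *clean* if its subcube has no point $(x,z)$ for which $x$ is in $H$ or is a boundary point. At most $(\nu+1)|H|2^\ell=o(2^\nu)$ assignments are not clean.

Let $\alpha$ and $\alpha'$ be clean with $f|_\alpha=f|_{\alpha'}$. By (P2), corresponding extensions have the same pointer. Pointing at the second bit of the label shows that they also have the same parity of $x$. Now take any $v\in A$. By (P1), there is an extension for which $\Omega$ displays the value of $v$ and the pointer selects its position. Hence $\alpha$ and $\alpha'$ agree on $v$. It follows that $\alpha=\alpha'$, and so $\mathrm{sub}_f(A)\ge(1-o(1))2^\nu$.

These subfunctions are represented by distinct nodes below the first $\nu$ levels, and at most two of those nodes are terminals. Each is reached from the root by a path whose earlier nodes lie in the first $\nu$ levels. Since out-degrees are two, those levels contain at least $\mathrm{sub}_f(A)-1$ nodes. Therefore
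$$\mathrm{size}(f,\pi)\ge2\,\mathrm{sub}_f(A)-3\ge(2-o(1))2^\nu,$$
and the ordering is not optimal.

**Running time.** The truth table is computed in $O^*(2^n)$ time. The value $C_Z$ is found by trying all $\ell!=2^{o(n_0)}$ orders of $Z$, each in $O^*(2^n)$ time. ∎

**Remark 1.** Lemma 16 also holds for zero-suppressed BDDs, and hence so do Theorems 2 and 4. In such a diagram, the nodes labeled with $v$ correspond to the subfunctions whose restriction $v=1$ is not identically zero. Append the empty set to $\mathcal P$. This leaves the cost unchanged, and makes $\mathrm{hole}(A)$ positive exactly when $W\subseteq A$. No $g_x$ is identically zero. So the derivation of (7) goes through with $\mathrm{hole}(A)$ replaced by the non-negative quantity $\mathrm{hole}(A)-\mathbf 1[W\subseteq A]$, which changes only the constant $C$. For the other orderings, the same path argument applies to all subfunctions except the zero function, and gives at least $2\,\mathrm{sub}_f(A)-O(1)$ nodes.
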